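# Revisiting Gradient Explosion in Generative Adversarial Imitation Learning: A Counterexample and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang et al. (2024) states that a gradient estimator for generative adversarial imitation learning (GAIL) explodes as a Gaussian policy becomes deterministic, with probability at least that of a disparity between expert and imitator. We do not give a simpler proof of this statement, because it is false in its intended reading and vacuous in its literal one. For every fixed expert with a density, the claimed lower bound is 1, while the probability of explosion is 0. The cause is an importance weight that decays faster than the other factors grow. We give a short proof of the theorem's correct part, the formula for the estimator, and prove two corrected versions of the rest. With the weight removed, the claimed probability bound holds. With the weight kept, the estimator explodes in mean, at the exact order $\|\Sigma^{-1}\|^{1/2}$. All proofs are elementary and self-contained.

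## 1 Introduction

Imitation learning fits a policy to the behavior of an expert. GAIL (Ho and Ermon 2016) does this with an adversarial discriminator (Goodfellow et al. 2014). When the discriminator is optimal, the imitator minimizes the Jensen–Shannon (JS) divergence between its own state-action distribution and the expert's.

GAIL can be run with a stochastic policy (ST-GAIL) or a deterministic one (DE-GAIL). The latter needs fewer samples (Kostrikov et al. 2019), but Wang et al. (2024) observed that it often fails to train. Their Theorem 1 offers an explanation. It treats a deterministic policy as a Gaussian whose covariance $\Sigma$ tends to zero, and asserts that the JS gradient estimator then diverges at expert actions that the imitator misses.

However, the last step of their proof, which follows their Eq. (19), is invalid. It infers divergence from the factor $\Sigma^{-1}(a-h(s))$ in
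$$\nabla_h\pi_h(a|s)=\pi_h(a|s)\,\kappa(s,\cdot)\,\Sigma^{-1}(a-h(s)).$$
For $\Sigma=\sigma^2I$ and $a\ne h(s)$, that factor grows like $\sigma^{-2}$, but $\pi_h(a|s)$ decays exponentially in $\sigma^{-2}$.

Can another argument reach the same conclusion? We show that none can, and then prove what does hold. Our contributions are:

- We derive the estimator's formula by two short differentiations and show that the estimator tends to zero under policy disparity (Theorem 1). The same happens for imperfect discriminators (Corollary 1).
- We prove the claimed probability bound for the unweighted estimator and for the gradient of the reward (Theorem 2).
- We prove that the original estimator explodes in mean, with matching upper and lower bounds (Theorem 3).

## 2 Evidence of Gradient Vanishing in GAIL

One example already refutes the bound. Take a single state, real actions, the kernel $\kappa=1$, the expert $\mathcal N(1,1)$, and the imitator $\mathcal N(h,\sigma^2)$ at $h=0$. Let $p$ and $q$ be the imitator's and the expert's densities at an action $a$ drawn from the expert. The estimator of Wang et al. is
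$$G=\frac{\partial_hp}{2q}\log\frac{2p}{p+q}=\frac pq\cdot\frac{a}{2\sigma^2}\log\frac{2p}{p+q},\qquad p=\frac{e^{-a^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}.$$

Almost surely $a\ne0$. Then $|a|/\sigma^2\to\infty$, so the claimed probability of explosion is 1. But for each such $a$ the logarithm is $O(\sigma^{-2})$, and therefore
$$|G|=O\big(\sigma^{-5}e^{-a^2/(2\sigma^2)}\big)\to0 .$$

At $a=1$ the values are as follows.

| $\sigma$ | $a/\sigma^2$ | weight $p/q$ | $\lvert G\rvert$ | $\lvert G\rvert$ without the weight |
|---|---|---|---|---|
| 0.5 | 4 | 0.27 | 0.46 | 1.7 |
| 0.2 | 25 | $1.9\times10^{-5}$ | $2.4\times10^{-3}$ | 127 |
| 0.1 | 100 | $1.9\times10^{-21}$ | $4.5\times10^{-18}$ | 2350 |

The example shows two things, which the next section proves in general:

- The weight $p/q$ drives the estimator to zero where it was claimed to explode.
- The product of the remaining factors does explode there.

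## 3 Vanishing and Exploding Gradients in GAIL: A Probability View

### 3.1 Background and Notation

**Markov decision process.** The state space $\mathcal S$ is finite and the action space is $\mathbb R^m$. The initial distribution is $\mu$, the discount factor is $\gamma\in[0,1)$, and the transition probabilities $P(s'|s,a)$ are measurable in $a$. An unmarked $\int$ sums over states and integrates over actions. Wang et al. call the action space finite while using Gaussian densities on it. Supplementary Material C shows that their bound also fails with finitely many actions.

The imitator is $\pi_h(\cdot|s)=\mathcal N(h(s),\Sigma)$. Its mean lies in the $\mathbb R^m$-valued reproducing kernel Hilbert space $\mathcal H_\kappa$, where $0<k_0\le\sqrt{\kappa(s,s)}\le k$. Thus $\langle g,\kappa(s,\cdot)v\rangle=g(s)^\top v$ and $\|g(s)\|\le k\|g\|$. The imitator's discounted state and state-action distributions satisfy
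$$d(s')=(1-\gamma)\mu(s')+\gamma\int p\,P(s'|\cdot),\qquad p(s,a)=d(s)\pi_h(a|s).\tag{1}$$

The expert is a fixed policy with a density, and $q$ is its discounted state-action density. Gaussian densities are positive, so a state with $d(s)=0$ is unreachable for every policy with a density. We discard such states.

Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to an expert sample $(s,a)\sim q$. We assume $\|\Sigma\|<1$ and write
$$u=a-h(s),\quad R=\|\Sigma^{-1/2}u\|,\quad \varphi=\pi_h(a|s),\quad \lambda=\lambda_{\min}(\Sigma),\quad \beta=\sqrt{\tfrac{\gamma}{1-\gamma}}.$$
All gradients are taken in $h$. By Eq. (1), the *score* is
$$\nabla\log p=\nabla\log d(s)+\kappa(s,\cdot)\Sigma^{-1}u.\tag{2}$$

We call a limit $\Sigma\to0$ *regular* if $\|\Sigma\|\log(1/\lambda)\to0$. This includes $\Sigma=\sigma^2\Sigma_0$ for any fixed positive definite $\Sigma_0$.

**GAIL.** The optimal discriminator is $D^*=q/(p+q)$. Wang et al. write the JS divergence as an expectation over expert samples and differentiate the integrand. Their estimator is
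$$G=\frac1{2q}\nabla\Big[p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\Big].\tag{3}$$

### 3.2 Vanishing Gradients in GAIL

Theorem 1 of Wang et al. makes two assertions. The first is the formula
$$G=\frac{H_h\Delta(T^\top\mathbf d^h)(I-\gamma P\Pi_h)^{-1}\mathbf e_{s,a}}{2q}\,L,\qquad L=\log\frac{2p}{p+q}.\tag{4}$$
Here $H_h\Delta(T^\top\mathbf d^h)$ is their notation for the row vector with entries $d(s)\nabla\pi_h(a|s)$. The operator $P\Pi_h$ is the state-action transition operator, and $\mathbf e_{s,a}$ is evaluation at $(s,a)$. The second assertion is that, as $\Sigma\to0$,
$$\Pr(\|G\|\to\infty)\ \ge\ \Pr\big(\|\Sigma^{-1}u\|\ge C\text{ for every }C>0\big).\tag{5}$$

At a fixed $\Sigma$ the event on the right is empty, so Eq. (5) would only say that a probability is nonnegative. This is not what is intended, since their Remark 1 states that the bound is positive. The event must be read in the limit: for each $C$, the inequality holds once $\Sigma$ is small enough. Because $\|\Sigma^{-1}u\|\ge\|u\|/\|\Sigma\|$, it is then the following event.

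**Definition 1 (Policy disparity).** $\Xi=\{(s,a):q(s,a)>0,\ a\ne h(s)\}$.

Reading the quantifier as "for some $C$" gives the same event. Since the expert has a density, $\Pr(\Xi)=1$.

**Theorem 1.**

(a) *Eq. (4) holds. Equivalently,*
$$G=\frac pq\,U,\qquad U=\frac12L\,\nabla\log p.\tag{6}$$

(b) *In a regular limit with $h$ fixed, $G\to0$ at every point of $\Xi$.*

(c) *In any limit $\Sigma\to0$, $G\to0$ in probability, uniformly in $h$. Hence, along every sequence $\Sigma\to0$, the left side of Eq. (5) is $0$ and the right side is $1$.*

**Proof.** Given in Supplementary Material A.2.

**Remark 1.** By uniformity, letting $h$ vary with $\Sigma$, independently of the sample, does not produce explosion. The proof of (b) uses only that $q$ is a fixed positive number at the sample. It therefore also applies when $q$ is the point mass of a deterministic expert.

Wang et al. extend their bound to the imperfect discriminators $\tilde D=\theta q/(\theta q+p)$, where $\theta=(1+\epsilon_1)/(1-\epsilon_2)>0$ in their notation. The estimator in their Corollary 1 is
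$$\tilde G=\frac{\nabla p}{q}\Big[\log\frac p{p+\theta q}+\frac{(\theta-1)q}{p+\theta q}\Big].\tag{7}$$

**Corollary 1.** *For every fixed $\theta>0$, parts (b) and (c) of Theorem 1 hold with $\tilde G$ in place of $G$.*

**Proof.** Given in Supplementary Material A.3.

### 3.3 Recovering the Bound by Removing the Weight

Our first correction keeps the expert sample and the bound $\Pr(\Xi)$, and replaces $G$ by $U$. It also covers the two rewards studied by Wang et al.,
$$r_1=-\log(1-D^*),\qquad r_2=\log D^*-\log(1-D^*),$$
which depend on $h$ through $D^*$.

**Theorem 2.** *Let $V$ be any of $U$, $\nabla r_1$ and $\nabla r_2$.*

(a) *In any limit $\Sigma\to0$ and for every $C$, $\Pr(\|V\|>C)\to\Pr(\Xi)=1$, uniformly in $h$.*

(b) *Suppose the Gram matrix of $\kappa$ on $\mathcal S$ is nonsingular. Then in a regular limit with $h$ fixed, $\|V\|\to\infty$ at every point of $\Xi$. In particular, Eq. (5) holds for $V$.*

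**Proof.** Given in Supplementary Material B.1.

**Remark 2.** The vector $U$ is an unbiased estimator of the JS gradient on imitator samples, but in general not on expert samples. Theorem 2 is best read as a statement about the reward: at a missed expert action, it becomes arbitrarily sensitive to the policy.

### 3.4 Exploding Gradients in Mean

Our second correction keeps $G$ and changes the sense in which it explodes. We assume $q>0$ everywhere. Up to null sets, this is the condition that justifies the importance sampling behind Eq. (3).

**Theorem 3.** *Suppose $q>0$ everywhere. For all sufficiently small $\Sigma$ and all $h$,*
$$\frac{k_0}{20\sqrt\lambda}\ \le\ \mathbb E\|G\|\ \le\ k(\beta+\sqrt m)\sqrt{\frac{|\mathcal S|}{2\lambda}} .$$
*The upper bound holds for every $\Sigma$. Moreover, if the sample is drawn from the imitator instead of the expert, then $\|G\|\to\infty$ in probability as $\Sigma\to0$.*

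**Proof.** Given in Supplementary Material B.2.

**Remark 3.** Theorem 3 gives the intended contrast between the two kinds of GAIL. For ST-GAIL, with $\Sigma$ fixed, $\mathbb E\|G\|$ is bounded uniformly in $h$. In the DE-GAIL limit it diverges. By Theorem 1, the divergence comes from expert samples of vanishing probability.

## 4 Conclusion

The probability bound of Wang et al. fails for their estimator, which tends to zero under policy disparity. The bound holds once the importance weight is removed, and the estimator itself explodes in mean. These results do not contradict their experiments, whose algorithms update the policy through a learned critic and do not compute $G$. We have not shown that either corrected statement causes the training failures they observed.

---

# Supplementary Material

## A Analysis of Vanishing Gradients in DE-GAIL

### A.1 Two Lemmas

The stochastic matrix $M(s,s')=\int_{\mathbb R^m}\pi_h(a|s)P(s'|s,a)\,da$ is smooth in $h$, because each entry is a Gaussian convolution of a bounded function. So $d=(1-\gamma)\mu(I-\gamma M)^{-1}$ is smooth, and Eq. (1) may be differentiated under the integral. A dot denotes the derivative in a direction $g\in\mathcal H_\kappa$.

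The first lemma controls the term $\nabla\log d(s)$ in Eq. (2).

**Lemma 1.** *Let $F=\sum_s\dot d(s)^2/d(s)$ and $J=\sum_sd(s)\,g(s)^\top\Sigma^{-1}g(s)$. Then $F\le\beta^2J$.*

**Proof.** By Eq. (2), $\dot p/p=\dot d(s)/d(s)+g(s)^\top\Sigma^{-1}u$. Under $\pi_h(\cdot|s)$ the last term has mean $0$ and variance $g(s)^\top\Sigma^{-1}g(s)$. Hence $\int\dot p^2/p=F+J$.

Eq. (1) gives $\gamma\int p\,P(s'|\cdot)\le d(s')$. By the Cauchy–Schwarz inequality,
$$\dot d(s')^2=\Big(\gamma\int\dot p\,P(s'|\cdot)\Big)^2\le d(s')\,\gamma\int\frac{\dot p^2}{p}P(s'|\cdot).$$
Dividing by $d(s')$ and summing over $s'$ gives $F\le\gamma(F+J)$, which is the claim. ∎

The second lemma says that expert samples lie far in the imitator's tail. Put
$$R_\Sigma=\sqrt{2(m+2)\log(1/\lambda)},\qquad \Xi_\Sigma=\{R\ge R_\Sigma\},$$
and note that $R_\Sigma\to\infty$ as $\Sigma\to0$.

**Lemma 2.**

(i) *On $\Xi_\Sigma$ we have $p\le\varphi/\lambda\le e^{-R^2/4}$.*

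(ii) *In a regular limit with $h$ fixed, each point of $\Xi$ eventually lies in $\Xi_\Sigma$. Hence $p/q\to0$ on $\Xi$.*

(iii) *In any limit $\Sigma\to0$, $\Pr(\Xi_\Sigma)\to1$ uniformly in $h$. Hence $p/q\to0$ in probability, uniformly in $h$.*

**Proof.** (i) Since $d(s)\le1$, $\lambda<1$ and $\det\Sigma\ge\lambda^m$,
$$p\le\varphi/\lambda\le\lambda^{-(m+2)/2}e^{-R^2/2}=e^{R_\Sigma^2/4-R^2/2}\le e^{-R^2/4}.$$

(ii) We have $R^2\ge\|u\|^2/\|\Sigma\|$ with $u\ne0$ fixed, while $\|\Sigma\|R_\Sigma^2\to0$.

(iii) For each $s$, the actions with $R<R_\Sigma$ form an ellipsoid. If $c_m$ is the volume of the unit ball, the ellipsoid has volume
$$c_m\sqrt{\det\Sigma}\,R_\Sigma^m\le c_m\sqrt\lambda\,R_\Sigma^m\to0 .$$
Since $q$ is integrable, its integral over such sets tends to zero uniformly in their position. ∎

### A.2 Proof of Theorem 1

**(a)** The derivative in $p$ of the bracket in Eq. (3) is
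$$L+1-\frac p{p+q}-\frac q{p+q}=L.$$
So $G=L\nabla p/(2q)$, which is Eq. (6). Differentiating Eq. (1) gives
$$\dot p=d\,\dot\pi_h+\gamma\,\dot p\,P\Pi_h.$$
The Markov operator $P\Pi_h$ has norm $1$ on integrable functions, so $\dot p=(d\,\dot\pi_h)(I-\gamma P\Pi_h)^{-1}$. This is Eq. (4).

**(b) and (c)** Let $\|g\|=1$. Then $J\le k^2/\lambda$, so Lemma 1 gives $|\dot d(s)|/\sqrt{d(s)}\le\beta k/\sqrt\lambda$. Also $|g(s)^\top\Sigma^{-1}u|\le kR/\sqrt\lambda$. Since $p=d(s)\varphi$ and $d(s)\le1$, Eq. (2) yields
$$\sqrt p\,\|\nabla\log p\|\le k(\beta+R)\sqrt{\varphi/\lambda}.\tag{8}$$

The function $x\mapsto\log\frac{1+x^2}2$ is 1-Lipschitz and vanishes at $x=1$. Taking $x=\sqrt{q/p}$ gives $\sqrt p\,|L|\le|\sqrt p-\sqrt q|$. Multiplying this by Eq. (8), we obtain
$$\|G\|\le\frac{k\,|\sqrt p-\sqrt q|}{2q}\,(\beta+R)\sqrt{\varphi/\lambda}.\tag{9}$$
By Lemma 2(i), on $\Xi_\Sigma$ this implies
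$$\|G\|\le\frac{k(1+\sqrt q)}{2q}\,\delta_\Sigma,\qquad \delta_\Sigma=\sup_{x\ge R_\Sigma}(\beta+x)e^{-x^2/8}\to0.\tag{10}$$

The factor in front of $\delta_\Sigma$ is finite wherever $q>0$, and it does not depend on $h$ or $\Sigma$. So Lemma 2(ii) gives (b), and Lemma 2(iii) gives the convergence in (c).

Finally, convergence in probability implies that every sequence $\Sigma\to0$ has a subsequence along which $G\to0$ almost surely. Hence $\Pr(\|G\|\to\infty)=0$. ∎

### A.3 Proof of Corollary 1

The bracket in Eq. (7) differs from $L$ by at most $c_\theta=\log2+|\log\theta|+|\theta-1|/\theta$. Thus
$$\|\tilde G\|\le2\|G\|+c_\theta\|\nabla p\|/q.$$
On $\Xi_\Sigma$, Eq. (8) and Lemma 2(i) give $\|\nabla p\|\le k\delta_\Sigma$. So $\tilde G$ satisfies Eq. (10) with a different factor, again independent of $h$ and $\Sigma$. The rest of the proof is unchanged. ∎

## B Analysis of Exploding Gradients in DE-GAIL

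### B.1 Proof of Theorem 2

The vectors $U$, $\nabla r_1$ and $\nabla r_2$ equal the score multiplied by $L/2$, $-D^*$ and $-1$, respectively. Each multiplier has modulus at least $1/2$ when $p/q\le1/9$. By Lemma 2, it therefore suffices to prove both parts for the score.

**(a)** Suppose the score has norm at most $C$ at both $(s,a)$ and $(s,a')$. Subtracting the two instances of Eq. (2) cancels $\nabla\log d(s)$ and leaves
$$2C\ \ge\ \|\kappa(s,\cdot)\Sigma^{-1}(a-a')\|\ \ge\ k_0\|a-a'\|/\|\Sigma\|.$$
So for each $s$, these actions form a set of diameter at most $2C\|\Sigma\|/k_0$. Its volume, and hence its probability, tends to zero uniformly in $h$.

**(b)** Fix $(s,a)\in\Xi$. Since the Gram matrix is nonsingular, $\mathcal H_\kappa$ contains the function $g$ that equals $u$ at $s$ and $0$ elsewhere. For this direction $J=d(s)R^2$, so Lemma 1 gives $|\dot d(s)/d(s)|\le\beta R$. By Eq. (2),
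$$\|g\|\,\|\nabla\log p\|\ \ge\ \dot p/p\ \ge\ R^2-\beta R.$$
The right side tends to infinity because $R^2\ge\|u\|^2/\|\Sigma\|$, and $g$ does not depend on $\Sigma$. ∎

### B.2 Proof of Theorem 3

**Upper bound.** Multiply Eq. (9) by $q$, integrate, and apply the Cauchy–Schwarz inequality with
$$\int(\sqrt p-\sqrt q)^2\le2,\qquad \int(\beta+R)^2\varphi\le|\mathcal S|(\beta+\sqrt m)^2 .$$
The second estimate holds because $R^2$ has mean $m$ under each $\pi_h(\cdot|s)$.

**Imitator samples.** Write $\Pr_p$ and $\mathbb E_p$ for a sample drawn from $p$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Given $s$, consider the component of the score along the unit vector $\kappa(s,\cdot)v/\sqrt{\kappa(s,s)}$. By Eq. (2), it is Gaussian with variance $\kappa(s,s)/\lambda$. Its density is therefore at most $\sqrt\lambda/(k_0\sqrt{2\pi})$, and
$$\Pr\nolimits_p(\|\nabla\log p\|\le C)\le0.8\,C\sqrt\lambda/k_0.\tag{11}$$
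By Lemma 2(iii), uniformly in $h$,
$$\Pr\nolimits_p(p<3q)\le\mathbb E\min(p/q,3)\to0.\tag{12}$$
Where $p\ge3q$ we have $L\ge\log\frac32>\frac25$, so
$$\|G\|\ge\|U\|\ge\tfrac15\|\nabla\log p\|.\tag{13}$$
Eqs. (11)–(13) show that $\|G\|\to\infty$ in $\Pr_p$-probability.

**Lower bound.** Take $C=k_0/(2\sqrt\lambda)$ in Eq. (11), and take $\Sigma$ so small that the probability in Eq. (12) is at most $0.1$. Then $\|U\|\ge k_0/(10\sqrt\lambda)$ with $\Pr_p$-probability at least $1/2$. Since $q>0$ everywhere, Eq. (6) gives
$$\mathbb E\|G\|=\mathbb E_p\|U\|\ge\frac{k_0}{20\sqrt\lambda}.\qquad∎$$

## C Finite Action Spaces

Take one state, so that $d=1$. Let the actions be $\{0,1\}$, with $\kappa=1$, $h=0$ and $\Sigma=\sigma^2$. Let the expert play $1$ with probability $3/4$, so that the right side of Eq. (5) is $3/4$. We evaluate $G$ at $a=1$ under both natural interpretations of a Gaussian policy on this set.

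**Normalized weights.** Here $p=1/(1+e^{(1-2h)/(2\sigma^2)})$, and $\partial_hp=p(1-p)/\sigma^2$.

**Raw density values.** Insert $\varphi_a=(2\pi\sigma^2)^{-1/2}e^{-a^2/(2\sigma^2)}$ directly into Eq. (4). Then $p=\varphi_1$, $H_h=(0,\varphi_1/\sigma^2)$ and $P\Pi_h=\mathbf 1(\varphi_0,\varphi_1)$. For small $\sigma$, inverting this rank-one perturbation of $I$ shows that the numerator of Eq. (4) is
$$\frac{\varphi_1}{\sigma^2}\Big(1+\frac{\gamma\varphi_1}{1-\gamma(\varphi_0+\varphi_1)}\Big).$$

In both cases the numerator is $(1+o(1))\,p/\sigma^2$, while $L=O(\sigma^{-2})$ and $p=O(\sigma^{-1}e^{-1/(2\sigma^2)})$. So $G\to0$ at $a=1$. The left side of Eq. (5) is then at most $1/4$, and the bound fails.

## D Related Works

The closest work is Wang et al. (2024), from which we take the setting, the estimators and the question. We know of no other proof of their theorem and no earlier refutation. The identity $G=L\nabla p/(2q)$ is their Eq. (17), and we only shorten the calculation. The expression for $\nabla p$ is Theorem 2 of Wen et al. (2021), which we rederive from the same flow equation.

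The principle that JS gradients vanish when two distributions separate is known. Goodfellow et al. (2014) noted the saturation, and Arjovsky and Bottou (2017) proved a vanishing-gradient theorem for generative adversarial networks. Zhu et al. (2025) illustrate it with distant Gaussian policies, and Zhang et al. (2024) invoke it to explain a failure of deterministic policies in adversarial inverse reinforcement learning. Theorem 1 is a quantitative instance of this principle for the estimator in Eq. (3).

It is also known that Gaussian policy-gradient estimators become noisy as the covariance shrinks (Zhao et al. 2011; Han and Yang 2026). Suh et al. (2022) discuss estimators whose mean is carried by rare large values. Theorem 3 shows both effects in GAIL. The Cauchy–Schwarz step in Lemma 1 is the classical data-processing argument for Fisher information (see Zamir 1998). Eisenach et al. (2018) apply a related Fisher information decomposition to policy gradients.
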